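# Budget Feedback Makes Thompson Sampling Asymptotically Bayes-Optimal for Bandits with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Bayesian budgeted multi-armed bandit with a deadline $T$ and any number of resources, in which the mean rewards and the mean costs are both unknown. Existing Bayesian regret bounds for this problem grow like $\sqrt T$. We add one feedback step to Thompson Sampling: any difference between planned and realized spending is spread over the remaining periods. The resulting policy needs no tuning, and its regret is $O(\log^2T)$ whenever the unknown means have a bounded prior density. For Beta-Bernoulli models we show that the Bayes-optimal regret is $(\kappa^\star+o(1))\log^2T$ with an explicit constant $\kappa^\star$, and that our policy attains it. This extends Lai's theorem to bandits with knapsacks, with no gap or conditioning assumption. Without the feedback step, the regret is $\Omega(\sqrt T)$.

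## 1 Introduction

Thompson Sampling (TS) (Thompson, 1933) draws a model from the posterior and acts as if that model were true. In the classical multi-armed bandit (MAB) there is a precise standard against which to judge it. Lai (1987) proved that, for smooth priors, the smallest Bayesian regret is an explicit constant times $\log^2T$, up to lower-order terms.

When arms consume resources, a policy can also react to how much it has left. Budgeted Thompson Sampling (BTS) (Xia et al., 2015) does not. Jeong and Min (2024) used information relaxation sampling (Brown et al., 2010; Min et al., 2019) to design variants that do, and observed large gains in simulation. Their analysis compares each policy with a different benchmark, so it does not prove that the regret improves. They close by suggesting that dual-variable penalties might extend to multiple constraints. We take up that setting and ask two questions. How much is the remaining budget information worth? Can a sampling policy that uses it match the Bayes-optimal policy?

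The model with multiple constraints is known as bandits with knapsacks (Badanidiyuru et al., 2018). The closest work is by Ferreira et al. (2018). They sample a model and solve a linear program (LP), using either the initial budget (TS-fixed) or the remaining budget (TS-update), and prove Bayesian regret $\tilde O(\sqrt T)$ for both. Other algorithms have logarithmic regret on a fixed nondegenerate instance (Flajolet and Jaillet, 2015; Li et al., 2021; Sankararaman and Slivkins, 2021; Kumar and Kleinberg, 2022). Those bounds blow up as the LP approaches degeneracy, and nearly degenerate instances determine the Bayesian regret. Recent work treats re-optimization in contextual models (Xu, 2026) and satisficing benchmarks (Feng et al., 2026). We know of no earlier polylogarithmic Bayesian regret bound for continuous priors with several constraints and unknown costs.

We prove three results. First, a policy that we call *Paced Thompson Sampling* (PTS) has regret $O(\log^2T)$ for arbitrary bounded rewards and costs, provided their means have a bounded prior density. The bound extends to network revenue management. Second, in Beta-Bernoulli models we determine the Bayes-optimal regret, including its leading constant, and show that PTS attains it. Third, the same sampling rule without budget feedback has regret $\Omega(\sqrt T)$.

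Several ingredients are borrowed. Spreading deviations over the remaining horizon comes from re-solving with known demand (Jasin and Kumar, 2012; Jasin, 2014). Exchanging the true and sampled parameters is the device of Russo and Van Roy (2014), and our lower bound adapts Lai's change of measure. The new part is a comparison of the true and sampled LPs that remains valid arbitrarily close to degeneracy.

## 2 Problem Formulation and Preliminaries

There are $K\ge2$ arms, $d\ge1$ resources and $T$ periods. The initial budget is $Tb$ for a fixed $b\in(0,1]^d$, and $\underline b\triangleq\min_kb_k$. Norms are sup-norms unless marked otherwise.

**Rewards and costs.** In period $t$ the decision maker (DM) idles or pulls an arm $A_t$. A pull returns a reward and a cost vector $(R_t,C_t)\in[0,1]^{1+d}$, drawn independently from the distribution of that arm. Idling returns zero. A pull is allowed only while at least one unit of every resource remains. Arm $a$ has mean $\theta_a=(r_a,c_a)$, and $\theta=(\theta_a)_a\in\Theta\triangleq[0,1]^D$ with $D=K(d+1)$.

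**Bayesian framework.** The arm distributions are drawn from a known prior, which may couple the arms. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for conditioning on them, and $\Pi_t$ for the posterior of $\theta$ at the start of period $t$.

In a *Beta-Bernoulli model*, the $d+1$ coordinates of each outcome are independent Bernoulli variables given $\theta$. The prior density $f$ is a product of $\mathrm{Beta}(\alpha_{ak},\beta_{ak})$ densities with $\alpha_{ak},\beta_{ak}\ge1$, multiplied by any continuous positive function on $\Theta$. The uniform prior is an example.

**Inner problem.** For a spending rate $b'$, define
$$\mathrm{LP}(\theta,b')\triangleq\max\Big\{\sum_ar_ax_a:\ \sum_ax_a\le1,\ \sum_ac_ax_a\le b',\ x\ge0\Big\}.$$
We append $d+1$ slack variables with zero reward and write the constraints as $Ux=(1,b')$. Thus arm $a$ has column $U_a=(1,c_a)$. Let $x(\theta,b')$ and $\lambda(\theta,b')=(\lambda_0,\dots,\lambda_d)$ be fixed measurable choices of optimal primal and dual solutions. Column $j$ has *reduced cost* $\Delta_j\triangleq\lambda\cdot U_j-r_j\ge0$. We also put $\ell\triangleq(1,-\lambda_1,\dots,-\lambda_d)$.

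**Performance bound and regret.** Let $V(\pi)$ be the expected total reward of a policy $\pi$, and define
$$W^{\rm BTS}\triangleq T\,\mathbb E[\mathrm{LP}(\theta,b)],\qquad \mathrm{Regret}(\pi)\triangleq W^{\rm BTS}-V(\pi).$$
Let the vector $\mathsf N\ge0$ list the final number of pulls of each arm, the number of idle periods, and the unused amount of each resource. Then $\mathbb E_\theta[U\mathsf N]=T(1,b)$. Multiplying by $\lambda(\theta,b)$ gives
$$\mathrm{Regret}(\pi)=\mathbb E\big[\Delta(\theta,b)\cdot\mathsf N\big]\ge0.\tag{1}$$
This identity prices cost surprises by dual variables, as the penalty of Jeong and Min (2024) does, with one multiplier per constraint.

**Bayesian optimal policy.** Let $V^\star\triangleq\sup_\pi V(\pi)$. The smallest achievable regret is $W^{\rm BTS}-V^\star$.

## 3 Algorithms

### 3.1 Budgeted Thompson Sampling

The policy $\pi^{\rm BTS}$ draws $\tilde\theta_t\sim\Pi_t$, pulls arm $a$ with probability $x_a(\tilde\theta_t,b)$, and idles with the remaining probability. It stops when pulls are no longer allowed. This is the TS-fixed rule. With one resource and no deadline, the LP would select the best sampled reward-to-cost ratio, as in Xia et al. (2015).

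### 3.2 Paced Thompson Sampling

PTS replaces $b$ by a running rate $b_t$. Let $n_t\triangleq T-t+1$ be the number of periods left.

> **Algorithm 1: PTS**
>
> 1. Set $t\gets1$ and $b_1\gets b$.
> 2. While $n_t\ge2/\underline b$ and $\|b_t-b\|\le\underline b/2$:
>    - Sample $\tilde\theta_t=(\tilde r_a,\tilde c_a)_a\sim\Pi_t$ and compute $\tilde x\gets x(\tilde\theta_t,b_t)$.
>    - Pull arm $a$ with probability $\tilde x_a$, and otherwise idle. Update the posterior.
>    - Set $b_{t+1}\gets b_t+\big(\sum_a\tilde c_a\tilde x_a-C_t\big)/(T-t)$ and $t\gets t+1$.
> 3. Idle until the deadline.

Let $\tau$ be the period in which the loop ends. With $\tilde s_t\triangleq b_t-\sum_a\tilde c_a\tilde x_a\ge0$, the update reads
$$n_{t+1}b_{t+1}=n_tb_t-C_t-\tilde s_t.\tag{2}$$
So the true remaining budget is at least $n_tb_t$, which is at least one in every coordinate while $t<\tau$. Hence PTS is feasible.

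PTS differs from TS-update mainly in writing off the planned slack $\tilde s_t$. This keeps every coordinate of $b_t$ near $b$, whichever constraints turn out to bind.

## 4 Analysis

Throughout, $T\to\infty$ with $K$, $d$, $b$ and the prior fixed.

**Theorem 1 (Polylogarithmic regret).** *If $\theta$ has a bounded prior density, then $\mathrm{Regret}(\pi^{\rm PTS})=O(\log^2T)$.*

This theorem assumes no parametric model, and rewards and costs may be correlated. The proof is in Appendix B. Its main step shows that regret can be charged to those pulls whose sampling error exceeds a fixed fraction of the distance from $\theta$ to a degenerate LP. No condition number appears.

To state the sharp result, fix an arm $a$ and let $z=(c_a,\theta_{-a})$ collect all parameters except $r_a$. Let $\lambda^{-a}$ be the dual solution at rate $b$ when arm $a$ is removed. The arm breaks even at reward $r^\circ(z)\triangleq\lambda^{-a}\cdot(1,c_a)$. Let $\theta^\circ(z)$ be the parameter with $r_a=r^\circ(z)$, and define
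$$\sigma_a^2(z)\triangleq r^\circ(1-r^\circ)+\sum_{k=1}^d(\lambda_k^{-a})^2c_{ak}(1-c_{ak}),$$
$$\psi_a\triangleq\int_{\{0<r^\circ<1\}}\sigma_a^2(z)f(\theta^\circ(z))\,dz,\qquad\kappa^\star\triangleq\frac12\sum_{a=1}^K\psi_a.$$

**Theorem 2 (Asymptotic Bayes optimality).** *In every Beta-Bernoulli model,*
$$\lim_{T\to\infty}\frac{W^{\rm BTS}-V^\star}{\log^2T}=\lim_{T\to\infty}\frac{\mathrm{Regret}(\pi^{\rm PTS})}{\log^2T}=\kappa^\star.$$

The constant is the prior density of breaking even, weighted by the variance of the reward net of priced costs. It is positive, because $0<r^\circ<1$ when the other arms have small positive rewards. If $b=(1,\dots,1)$, no resource binds and we recover Lai's constant, which is $\frac{K-1}{2(K+1)}$ for the uniform prior.

The proof is in Appendix C. It shows that only one kind of error matters at leading order: a nearly profitable arm is pulled because its own sample is optimistic. Underestimating a good arm, misjudging which constraints bind, and random spending all cost $o(\log^2T)$.

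**Remark 1.** If $\theta$ is known and used in place of the sample, Lemmas 3 and 4(c) below apply with $G_t=v_t=0$ and give regret $O(\log T)$. So Theorem 2 also holds when the benchmark is the best policy that knows $\theta$.

**Theorem 3 (Value of budget feedback).** *In every Beta-Bernoulli model with $\underline b<1$, we have $\mathrm{Regret}(\pi^{\rm BTS})=\Omega(\sqrt T)$.*

The proof is in Appendix D. Together, Theorems 2 and 3 show that the feedback step removes all but a vanishing fraction of the regret of BTS.

## 5 Extension to Network Revenue Management

In the model of Ferreira et al. (2018), an arm is a price vector. Pulling it reveals a demand vector in $[0,1]^p$ with unknown mean $q_a$. The reward and costs are known linear functions of the demand, so $\theta$ need not have a density.

**Corollary 1.** *Suppose that $q=(q_a)_a$ has a bounded prior density, and let PTS select the first optimal basis in a fixed ordering. Then $\mathrm{Regret}(\pi^{\rm PTS})=O(\log^2T)$ for Lebesgue-almost every $b$.*

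## 6 Conclusion

Under a deadline and resource constraints, reacting to realized spending lowers the Bayesian regret of Thompson Sampling from at least order $\sqrt T$ to $\kappa^\star\log^2T$. No policy does better at leading order.

The sharp constant is proved for Beta-Bernoulli models only, and we have not optimized the dependence of the error terms on $K$ and $d$. Whether TS-update, which keeps the planned slack, attains the same constant remains open.

## Appendix A: Geometry of the Inner Problem

**Additional notation.** The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K,d,b$ and the prior, unless stated otherwise. The letter $\delta$ denotes a positive constant of the same kind. A rate $b'$ is *admissible* if $\|b'-b\|\le\underline b/2$. For such rates $\|x\|\le3/2$ and $\|\lambda\|_1\le2/\underline b$, since $\lambda\ge0$ and $\lambda\cdot(1,b')\le1$.

A *minor* is the determinant of a square submatrix of
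$$\begin{pmatrix}r_1&\cdots&r_K&*\\1&\cdots&1&1\\c_1&\cdots&c_K&b'\end{pmatrix}$$
that avoids the entry $*$. The empty minor is $1$. Every minor is affine in each coordinate of $(\theta,b')$.

Let $J$ be a set of $d+1$ columns of $U$. Cramer's rule and expansion along slack columns give the following facts, up to sign.

- $\det U_J$ is a minor that uses neither the first row nor the last column.
- Each basic variable is a minor that uses the last column, divided by $\det U_J$.
- The reduced cost of $i\notin J$ is $P_{J\cup\{i\}}/\det U_J$. Here $P_S$ is a minor that uses the first row, and different sets $S$ give different minors.

The *margin* $m(\theta,b')$ is the distance from $(\theta,b')$ to the set of points of $\mathbb R^{D+d}$ where some minor vanishes. We write $m\triangleq m(\theta,b)$ and note that $m\le\underline b$. A point with positive margin is *nondegenerate*. There the primal and dual solutions are unique, and the signs of the minors determine the optimal basis.

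Let $\mathcal V\subset\mathbb R^D$ be the set where two different minors vanish at rate $b$. Put $\mathcal N_\eta\triangleq\{\theta\in\Theta:\mathrm{dist}(\theta,\mathcal V)<\eta\}$, where $1/\eta$ is a positive integer.

**Lemma 1.** *For each admissible rate, almost every $\theta$ is nondegenerate. If the prior density is bounded, then for all $y>0$,*
$$\mathbb P(m\le y)\lesssim y,\qquad\mathbb P(m\le y,\ \theta\in\mathcal N_\eta)\lesssim\eta y.$$

*Proof.* Fix an admissible $b'$. The minors that do not involve $\theta$ are $1$ and the entries of $b'$. In any other minor, eliminate the row of ones and the last column, where present, by elementary operations. What remains is a nonzero multiple of a determinant whose entries are independent affine forms in $\theta$. It is therefore a nonzero irreducible polynomial, which proves the first claim.

A minor depends on every coordinate of $\theta$ in its submatrix, because the cofactors are minors. So two different nonconstant minors involve the same coordinates only when they have the forms $\det(c)$ and $\pm\det(c-b'\mathbf 1^\top)$ on the same cost submatrix. The first is homogeneous and the second is not. Thus no two are proportional, and $\dim\mathcal V\le D-2$.

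By Wongkew (1993), the $\eta$-neighbourhood of a real algebraic set of codimension at least two meets the unit cube in volume $O(\eta^2)$. Hence $\mathcal N_\eta$ is covered by $O(\eta^{2-D})$ grid cubes of side $\eta$. It now suffices to show that $\{m\le y\}$ has volume $O(ys^{D-1})$ inside any cube of side $s$ contained in $\Theta$.

We may assume $y\le\underline b/2$. Suppose a minor vanishes at a point $(\theta',b'')$ within $y$ of $(\theta,b)$. Multiplying each cost row $k$ by $b_k/b''_k$ gives a zero at rate $b$ within $y'=O(y)$ of $\theta$. A function affine in each coordinate that vanishes in a box also vanishes on an edge of that box. Fix an edge of the box of radius $y'$ around $\theta$. For almost all values of the other coordinates, the minor has at most one root in the direction of that edge. By Fubini's theorem, each edge accounts for volume at most $2y's^{D-1}$. ∎

Fix an admissible $b'$ and $\theta,\tilde\theta\in\Theta$. Let $x,\lambda,\ell,\Delta,m'$ be evaluated at $(\theta,b')$, and let tildes denote the same objects at $(\tilde\theta,b')$. Define
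$$w_a\triangleq\|\theta_a-\tilde\theta_a\|,\qquad G\triangleq\Delta\cdot\tilde x\ge0,\qquad\tilde G\triangleq\tilde\Delta\cdot x\ge0.$$
Call arm $a$ *discordant* if $w_a>\max(m',\tilde m')/2$.

**Lemma 2.**

*(a) $G+\tilde G\lesssim\sum_aw_a(x_a+\tilde x_a)$.*

*(b) The same bound holds with the sum restricted to discordant arms.*

*(c) Suppose $\theta$ is nondegenerate, with optimal basis $J$ and smallest nonbasic reduced cost $\Delta_{\min}$. Then every $u\ge0$ satisfies*
$$\|u-x\|\lesssim|\det U_J|^{-1}\big(\|Uu-(1,b')\|+\Delta\cdot u/\Delta_{\min}\big).$$

*Proof.* (a) Since $\tilde U\tilde x=(1,b')$, strong duality gives
$$G=\mathrm{LP}(\theta,b')-\mathrm{LP}(\tilde\theta,b')+\sum_a\ell\cdot(\tilde\theta_a-\theta_a)\,\tilde x_a.$$
Add the corresponding identity for $\tilde G$.

(b) If both margins vanish, this is (a). Otherwise take the member of the pair with the larger margin, and give its non-discordant arms the values that they have in the other member. Call the resulting pair $(\phi,\tilde\phi)$.

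Make this change one coordinate at a time. At each step a minor is an affine function with no root closer than the margin, and the coordinate moves by at most half the margin. So the minor changes by a factor in $[1/2,3/2]$. The optimal bases are therefore unchanged, and every basic variable and reduced cost changes by a factor between $4^{-D}$ and $4^D$. Applying (a) to $(\phi,\tilde\phi)$ yields
$$G+\tilde G\lesssim\Omega\triangleq\sum_{a\text{ discordant}}w_a\big(x_a(\phi)+x_a(\tilde\phi)\big).\tag{3}$$
The same comparison of basic variables gives (b).

(c) The nonbasic coordinates of $u$ sum to at most $\Delta\cdot u/\Delta_{\min}$. Solve $U(u-x)=Uu-(1,b')$ for the basic coordinates. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Sums over $t$ run over $t<\tau$. In period $t$, let $N_a$ be the number of earlier pulls of arm $a$, and let $\hat\theta_a$ be their empirical mean (zero if $N_a=0$). Define
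$$e_a(\theta')\triangleq\|\theta'_a-\hat\theta_a\|,\qquad v_t\triangleq e_{A_t}(\theta)+e_{A_t}(\tilde\theta_t)\ge w_{A_t}.$$
Quantities indexed by $A_t$ are zero when the DM idles. Let $G_t,\tilde G_t$ be $G,\tilde G$ for $(\theta,\tilde\theta_t,b_t)$, and put
$$\Gamma\triangleq\mathbb E\sum_tG_t,\qquad\mathcal D_t\triangleq\{\|b_t-b\|>m/2\},\qquad\Xi\triangleq\sum_t(v_t+\|b_t-b\|)\mathbf 1_{\mathcal D_t}.$$
Outside $\mathcal D_t$ we have $m(\theta,b_t)\ge m/2$ and $\lambda(\theta,b_t)=\lambda(\theta,b)$.

We use two facts repeatedly. First, given the history before period $t$, the parameters $\theta$ and $\tilde\theta_t$ are i.i.d., so they can be *exchanged* inside expectations. Second, given also these two parameters, $A_t=a$ with probability $\tilde x_a$.

The update rule can be written as
$$b_t-b=\sum_{s<t}\frac{\xi_s+(\tilde c_{A_s}-c_{A_s})}{T-s},\tag{4}$$
where $\xi_s=(\sum_a\tilde c_a\tilde x_a-\tilde c_{A_s})+(c_{A_s}-C_s)$ is a bounded martingale difference under $\mathbb P_\theta$, and $\|\tilde c_{A_s}-c_{A_s}\|\le v_s$.

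**Lemma 3.** *We have $\mathrm{Regret}(\pi^{\rm PTS})\le\Gamma+O(\mathbb En_\tau+\mathbb E\Xi)$. Moreover, for every Borel set $\mathcal N\subseteq\Theta$,*
$$\mathbb E\sum_tG_t\mathbf 1\{\theta,\tilde\theta_t\in\mathcal N\}\lesssim\mathbb E\Big[\mathbf 1\{\theta\in\mathcal N\}\sum_tv_t\mathbf 1\{v_t>m/4\}\Big]+\mathbb E\Xi.\tag{5}$$

*Proof.* Let $\lambda=\lambda(\theta,b)$ and $\lambda^t=\lambda(\theta,b_t)$. By (2), $\mathbb E_\theta[\sum_tU\tilde x+n_\tau(1,b_\tau)]=T(1,b)$, and $b_\tau$ is bounded. Multiplying by $\lambda$ gives
$$\mathrm{Regret}(\pi^{\rm PTS})=\mathbb E\sum_t\big[G_t+(\lambda-\lambda^t)\cdot U\tilde x\big]+O(\mathbb En_\tau).$$
Dual optimality gives $(\lambda-\lambda^t)\cdot(1,b)\le0$. Also $\|U\tilde x-(1,b)\|\le\|b_t-b\|+\sum_aw_a\tilde x_a$, and $\lambda=\lambda^t$ outside $\mathcal D_t$. This proves the first claim.

By Lemma 2(b) and exchange, the left side of (5) is at most a constant times
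$$\mathbb E\sum_t\mathbf 1\{\theta\in\mathcal N\}\,w_{A_t}\mathbf 1\{w_{A_t}>m(\theta,b_t)/2\}.$$
Split this sum according to whether $\mathcal D_t$ occurs. ∎

**Proof of Theorem 1.** By Hoeffding's inequality and a union bound over the values of $N_a$, in each period
$$e_a(\theta)\le\sqrt{2\log T/\max(N_a,1)}$$
except with probability $O(T^{-3})$. By exchange, the same holds for $e_a(\tilde\theta_t)$. So outside an event of probability $O(T^{-2})$ we have $v_t\lesssim\sqrt{\log T/(N_{A_t}+1)}$ for all $t$. In that case:

- the sum of $v_t$ over any $n$ periods is $O(\sqrt{n\log T})$;
- $\sum_tv_t\mathbf 1\{v_t>y\}\lesssim(\log T)/y$ for all $y>0$.

In (4), group the periods by the dyadic size of $T-s$, and apply Azuma's inequality to the martingale. Outside another event of probability $O(T^{-2})$, this gives $\|b_t-b\|\lesssim\sqrt{\log T/n_t}$ for all $t\le\tau$. Then $n_\tau\lesssim\log T$, and $\mathcal D_t$ requires $n_t\lesssim(\log T)/m^2$. Therefore
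$$\Xi+\sum_tv_t\mathbf 1\{v_t>m/4\}\lesssim\min\{\sqrt{T\log T},\ (\log T)/m\}.$$
By Lemma 1, the right side has expectation $O(\log^2T)$. The exceptional events contribute $O(1)$. Apply Lemma 3 with $\mathcal N=\Theta$. ∎

**Proof of Corollary 1.** Regard the minors as polynomials in $(q,b')$ and discard those that vanish identically. Measure $w_a$, $e_a$ and the margin in these coordinates. Minors are still affine in each coordinate, and their signs determine the selected basis. So Lemma 2(a,b), Lemma 3 and the preceding proof apply, once we show that $\mathbb P(m\le y)=O_b(y)$ for almost every $b$.

Fix a minor $P$. For almost every $b$, the polynomial $P(\cdot,b)$ is nonzero. The edge argument of Lemma 1 shows that it vanishes within $y\le1$ of $q$ with probability $O(y)$.

Suppose it does not, but $P$ vanishes within $y$ of $(q,b)$. Then for some vertex $q'$ of the box around $q$, the affine function $P(q',\cdot)$ has a root within $y$ of $b$. It therefore has a unique root along some coordinate axis $k$ through $b$, at distance at most $dy$.

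For fixed $b_{-k}$, push Lebesgue measure on $[-1,2]^{Kp}$ forward by the map from $q'$ to this root, where it is defined. The result is a finite measure on $\mathbb R$. By the Hardy–Littlewood maximal inequality, for almost every $b_k$ it gives mass $O_b(y)$ to $[b_k-dy,b_k+dy]$ for all $y$. Each vertex $q'$ has a bounded density, so the claim follows. ∎

## Appendix C: Proof of Theorem 2

### C.1 Concentration

Let $\Pi_t^0$ be the product of Beta posteriors obtained by dropping the continuous positive factor from the prior. Then $\Pi_t^0\lesssim\Pi_t\lesssim\Pi_t^0$. The means and modes for arm $a$ under $\Pi^0_t$ are within $O(1/(N_a+1))$ of $\hat\theta_a$.

We use a standard Bernstein-type bound (cf. Skorski, 2023). If $X$ is Beta with mean $p$ and parameter sum $\nu$, then $M(s)=\mathbb E\exp(s(X-p))$ satisfies
$$\log M(s)\le\frac{p(1-p)s^2}{2(\nu-|s|)}\qquad(|s|<\nu).\tag{6}$$
Indeed, for $s\ge0$, integration by parts and concavity of $x(1-x)$ give
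$$\nu M'=s\,\mathbb E[X(1-X)\exp(s(X-p))]\le s\big(p(1-p)M+M'\big).$$
Integrating proves (6), and negative $s$ follows by symmetry.

Let $e_{a,k}$ be the value of $e_a(\theta)$ after $k$ pulls. By (6) and Hoeffding's maximal inequality,
$$\Pi_t(e_a>y)\lesssim\exp(-\delta(N_a+1)y^2),\qquad\mathbb P_\theta\Big(\sup_{j\ge k}e_{a,j}>y\Big)\lesssim\exp(-\delta(k+1)y^2).\tag{7}$$

**Lemma 4.** *The following bounds hold under $\mathbb P_\theta$, uniformly in $\theta$.*

*(a) For $0<y\le2$, the expected number of periods with $e_{A_t}(\theta)>y$ is $O(y^{-2})$. The expected number with $v_t>y$ is $O(y^{-2}\log(2+Ty^2))$. Consequently,*
$$\mathbb E_\theta\sum_tv_t\mathbf 1\{v_t>y\}\lesssim y^{-1}\log(2+Ty^2).$$

*(b) The sum of $v_t$ over a fixed set of at most $n$ periods has $L^6$ norm $O(\sqrt n)$.*

*(c) The variable $Y_n\triangleq\max\{\|b_t-b\|:t\le\tau,\ n_t\ge n\}$ has $L^6$ norm $O(n^{-1/2})$. Also $\mathbb E_\theta n_\tau\lesssim1$ and $\mathbb E_\theta\Xi\lesssim\min\{\sqrt T,1/m\}$.*

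*Parts (a) and (b) hold for any rule that chooses $A_t$ from the history and the sample.*

*Proof.* (a) For the first count, sum (7) over pull indices. For any $k$, the expected number of pulls of $a$ with $e_a(\tilde\theta_t)>y$ is at most $k+O(T\exp(-\delta ky^2))$. Taking $k=\lceil\log(2+Ty^2)/(\delta y^2)\rceil$ gives the second count. The last bound follows by summing over the ranges $(2^jy,2^{j+1}y]$.

(b) The terms $e_{A_t}(\theta)$ sum to at most $\sum_a(\sum_{k<n}e_{a,k}+n\sup_{k\ge n}e_{a,k})$, whose norm is $O(\sqrt n)$ by (7). For the sampled terms we use thresholds as in Bubeck and Liu (2013):
$$g_k^2=\frac{3\log_+(n/(k+1))}{\delta(k+1)}.$$
By (7), each $(e_a(\tilde\theta_t)-g_{N_a})^+$ has sixth moment $O(n^{-3})$. Since $\sum_kg_k\lesssim\sqrt n$, Minkowski's inequality finishes the proof.

(c) In (4), apply Azuma's maximal inequality to the martingale. Apply (b) to each block of periods with $T-s\in[2^jn,2^{j+1}n)$. This bounds $Y_n$.

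For $n\ge2/\underline b$ we get $\mathbb P_\theta(n_\tau\ge n)\le\mathbb P_\theta(Y_n>\underline b/2)\lesssim n^{-3}$. By Cauchy–Schwarz, the periods with $n_t\in[n,2n)$ contribute to $\mathbb E_\theta\Xi$ at most
$$O(\sqrt n)\,\mathbb P_\theta(Y_n>m/2)^{1/2}\lesssim\sqrt n\min\{1,(m\sqrt n)^{-3}\}.$$
Sum over dyadic $n\le T$. ∎

In particular, Lemma 1 gives $\mathbb E\Xi=O(\log T)$.

### C.2 A sharp comparison of the two inner problems

Fix a rate $b'$, empirical means $\hat\theta$, a set $F$ of arms, and constants $\delta_1,\delta_2>0$. Write $x_F=\sum_{a\in F}x_a$.

The *depth* $h_a(\theta')$ is the supremum of those $y\in[0,e_a(\theta')]$ with the following property: $x_a+x_F\ge\delta_1$ at every nondegenerate point of $\Theta$ obtained from $\theta'$ by moving $\theta'_a$ by at most $y$. It is zero if there is no such $y$. Define
$$H\triangleq\sum_a\tilde x_a\Big[e_a(\theta)\mathbf 1\{e_a(\theta)>\delta_2m'\}+h_a(\tilde\theta)\mathbf 1\{h_a(\tilde\theta)>\delta_2m'\}\Big],$$
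$$Q\triangleq\sum_a\tilde x_a\Delta_a\mathbf 1\{\ell\cdot(\tilde\theta_a-\theta_a)\ge(1-\varepsilon)\Delta_a\}.$$
Let $\tilde H$ be $H$ with the roles of $\theta$ and $\tilde\theta$ exchanged.

**Lemma 5.** *Given $\varepsilon\in(0,1/8)$ and $\eta$, there are positive constants $\rho,\delta_1,\delta_2,M$ with the following property. Suppose that:*

- *$\|b'-b\|\le\rho$, and $w_a\le\rho$ for all $a\notin F$;*
- *$\theta$ and $\tilde\theta$ are nondegenerate at $b'$;*
- *at least one of them lies outside $\mathcal N_\eta$.*

*Then*
$$G\le\varepsilon\tilde G+Q+M\,(x_F+\tilde x_F+H+\tilde H).$$

*Proof.* Constants in this proof may depend on $\eta$. Let $\theta^*$ be a member of the pair outside $\mathcal N_\eta$, and let $J^*$ be its optimal basis at $b'$.

By compactness, there is $\gamma>0$ such that at each point of $\Theta\setminus\mathcal N_\eta$ at most one minor has absolute value below $2\gamma$ at rate $b$. Call this minor of $\theta^*$, if there is one, *exceptional*. For small $\rho$, every other minor keeps its sign and has absolute value at least $\gamma$ within $2\rho$ of $(\theta^*,b)$.

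We have $|\det U_{J^*}|\gtrsim1$ at $\theta^*$. Indeed, if this determinant is exceptional, then the numerators of the basic variables are not, and the basic variables are bounded.

We choose $\delta_1$ and a threshold $\delta_0$ small in terms of $\gamma$. We then choose $\rho\le\delta_0$, and finally $\delta_2$.

*Case 1: all nonbasic reduced costs of $\theta^*$ are at least $\delta_0$.*

Take the pair $(\phi,\tilde\phi)$ from (3). Apply Lemma 2(c) at the member that corresponds to $\theta^*$, and then apply Lemma 2(a) to the pair. This gives $\|x(\phi)-x(\tilde\phi)\|\le M_1\Omega$, where $M_1$ does not depend on $\rho$. Using $u+u'=2\min(u,u')+|u-u'|$, we obtain
$$\Omega\le O\Big(x_F+\tilde x_F+\sum_{a\text{ discordant}}w_a\min(x_a,\tilde x_a)\Big)+K\rho M_1\Omega.$$
For small $\rho$, the last term is absorbed into the left side.

Now $w_a\le2\max(e_a(\theta),e_a(\tilde\theta))$. For a discordant arm, this maximum exceeds $\max(m',\tilde m')/4$. So the sum over discordant arms is at most $2(H+\tilde H)$ when $\delta_2\le1/4$. Inequality (3) completes this case.

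*Case 2: some nonbasic column $i^*$ of $\theta^*$ has reduced cost below $\delta_0$.*

Put $S=J^*\cup\{i^*\}$. For small $\delta_0$, the exceptional minor is $P_S$. Since $G$ is bounded, we may assume $x_F+\tilde x_F<\delta_1$.

Call a nondegenerate $\theta'\in\Theta$ *regular* if $x_F(\theta')<\delta_1$ and $\|\theta'_a-\theta^*_a\|\le2\rho$ for all $a\notin F$. Both $\theta$ and $\tilde\theta$ are regular.

The optimal basis of a regular point avoids $F$. Otherwise $(1,b')$ would lie within $O(\delta_1)$ of the span of at most $d$ columns outside $F$. Complete these to $d$ distinct columns using slack columns. Together with $(1,b')$ they give a non-exceptional minor of size $O(\delta_1)<\gamma$, a contradiction.

We may therefore find the optimal basis of a regular point after deleting the arms in $F$. The basis $J^*$ is feasible, and the remaining columns outside $S$ have reduced costs $\gtrsim1$. If $i^*\in F$, or if its reduced cost is positive, then $J^*$ is optimal.

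Otherwise, make one simplex pivot on $i^*$. The pivot entries are ratios of non-exceptional minors. So the other reduced costs change by $O(\delta_0)$ and stay positive, and the new basis is optimal. It is the other endpoint of the feasible segment supported on $S$. The signs of non-exceptional minors determine this endpoint, so it is the same basis for all regular points.

Thus *the optimal basis of a regular point depends only on the sign of $P_S$*. Its basic variables are at least $\delta_1$ if $\delta_1$ is small.

If $\theta$ and $\tilde\theta$ have the same basis, then $G=0$. Otherwise $S$ avoids $F$, and their bases are $J=S\setminus\{i\}$ and $S\setminus\{j\}$, respectively. In this case
$$G=\Delta_i\tilde x_i,\qquad\tilde G=\tilde\Delta_jx_j,\qquad|P_S(\theta)|\asymp\Delta_i,\qquad|P_S(\tilde\theta)|\asymp\tilde\Delta_j.$$
The set $S$ contains an arm, and $P_S$ is affine in the reward of that arm with slope at least $\gamma$ in absolute value. Hence $\tilde m'\lesssim\tilde\Delta_j$. We may assume $G>\varepsilon\tilde G$, so that
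$$\tilde m'\lesssim\Delta_i/\varepsilon.\tag{8}$$

At $\tilde\theta$, the reduced cost of $i$ relative to $J$ is negative. With the bounded vector $u=\tilde U_J^{-1}\tilde U_i$, this reads
$$\Delta_i-\ell\cdot(\tilde\theta_i-\theta_i)+\sum_{a\in J}u_a\,\ell\cdot(\tilde\theta_a-\theta_a)<0,$$
where the differences are zero for slack columns. If the sum has absolute value at most $\varepsilon\Delta_i$, then $i$ is an arm and $G\le Q$.

Otherwise some arm $a\in J$ has $w_a\gtrsim\varepsilon\Delta_i$, and $x_a\ge\delta_1$. So $e_a(\tilde\theta)\gtrsim\varepsilon\Delta_i$ or $e_a(\theta)\gtrsim\varepsilon\Delta_i$.

In the second case, move $\theta_a$ by at most a small constant times $\rho\Delta_i$. This preserves the sign of $P_S$. Each resulting nondegenerate point either has $x_F\ge\delta_1$, or is regular with basis $J$ and $x_a\ge\delta_1$. Hence $h_a(\theta)\gtrsim\varepsilon\rho\Delta_i$.

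In both cases, (8) shows that the corresponding indicator in $\tilde H$ equals one when $\delta_2$ is small. Therefore $G\le M\tilde H$. ∎

### C.3 Upper bound

Fix $\varepsilon$ and $\eta$. In period $t$ we apply Lemma 5 with $b'=b_t$ and
$$F=\{a:N_a<N_0\},\qquad N_0\triangleq\lceil\log^{3/2}T\rceil.$$
Write $H_t$ and $Q_t$ for the resulting quantities.

**Lemma 6.** $\mathbb E\sum_tH_t=O_{\varepsilon,\eta}(N_0)$.

*Proof.* Constants may depend on $\varepsilon$ and $\eta$. We claim that
$$\Pi_t(h_a>y)\lesssim\exp(-N_ay^2/16)\int(x_a+x_F)\,d\Pi_t.\tag{9}$$
It suffices to prove this for $\Pi^0_t$. If $N_ay^2$ is bounded by a constant, it follows from Markov's inequality, because $h_a>0$ implies $x_a+x_F\ge\delta_1$ almost surely.

Otherwise, $h_a>y$ forces some coordinate of arm $a$ to lie more than $y/2$ from its mode. Translate that coordinate by $y/4$ toward the mode. Its log-density has second derivative at most $-N_a$, so the density grows by a factor of at least $\exp(N_ay^2/16)$. By the definition of depth, the translated point satisfies $x_a+x_F\ge\delta_1$, apart from a null set. Summing over the $2(d+1)$ possible translations and applying Markov's inequality proves (9).

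The integral in (9) is the conditional probability of pulling $a$ plus that of pulling an arm in $F$. There are at most $KN_0$ pulls of the latter kind. So under $\mathbb P_\theta$, the expected number of periods with $h_a(\tilde\theta_t)>y$ is $O(y^{-2}+N_0)$.

Combine this count with the first count in Lemma 4(a), and sum over dyadic ranges above $\delta_2m/2$. The periods outside $\mathcal D_t$ then contribute $O(1/m+N_0)$ to $\mathbb E_\theta\sum_tH_t$. They also contribute $O(\sqrt T)$, by Lemma 4(b) and $h_a\le e_a$. The other periods contribute at most $\mathbb E_\theta\Xi$. Average over $\theta$ using Lemma 1. ∎

**Lemma 7.** $\mathbb E\sum_tQ_t\le(\kappa^\star+O(\varepsilon)+o(1))\log^2T$.

*Proof.* Since $Q\lesssim\sum_aw_a\tilde x_a$, the periods in which $\mathcal D_t$ occurs contribute $O(\mathbb E\Xi)$. In the other periods, $\Delta$ and $\ell$ take their values at rate $b$.

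Fix $\theta$ and an arm with $y\triangleq\Delta_a>0$. Let $I$ count its pulls with $\ell\cdot(\tilde\theta_a-\theta_a)\ge(1-\varepsilon)y$. Let $y_0>0$ be a small constant depending on $\varepsilon$. If $y>y_0$, Lemma 4(a) gives $\mathbb E_\theta I=O_\varepsilon(\log T)$.

Suppose $y\le y_0$, and put $\sigma^2=\sum_k\ell_k^2\theta_{ak}(1-\theta_{ak})$. The expected number of pulls with $N_a<y^{-2}$ or $e_a(\theta)>\varepsilon y/(2\|\ell\|_1)$ is $O_\varepsilon(y^{-2})$.

In any other period, the vector $p$ of Beta means satisfies $\|p-\theta_a\|\le\varepsilon y/\|\ell\|_1$. A counted pull then requires $\ell\cdot(\tilde\theta_a-p)\ge y'\triangleq(1-2\varepsilon)y$. Apply Chernoff's bound with (6) and $s=N_ay'/(\sigma^2+\varepsilon)$. For small $y_0$, this event has conditional probability
$$\lesssim\exp\Big(-\frac{N_ay'^2}{2(\sigma^2+\varepsilon)}\Big).$$
Once $N_a\ge2(\sigma^2+\varepsilon)\log(2+Ty^2)/y'^2$, this is $O(1/(Ty^2))$. Therefore
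$$y\,\mathbb E_\theta I\le\min\Big\{Ty,\ \frac{2(\sigma^2+\varepsilon)\log(2+Ty^2)+O_\varepsilon(1)}{(1-2\varepsilon)^2\,y}\Big\}.$$

Almost surely, $\Delta_a>0$ exactly when $r_a<r^\circ(z)$. In that case $\lambda=\lambda^{-a}$ and $\Delta_a=r^\circ(z)-r_a$. So the law of $\Delta_a$ on $(0,\infty)$, weighted by $\sigma^2+\varepsilon$, has a bounded density.

This density tends to $\psi_a+O(\varepsilon)$ as $y\downarrow0$, by dominated convergence. Here $\{r^\circ=1\}$ is null, because $r^\circ$ either varies affinely with $c_a$ or equals another arm's reward. Finally,
$$\int_{T^{-1/2}}^1\frac{2\log(Ty^2)}y\,dy=\tfrac12\log^2T.$$
Integrate the bound on $y\,\mathbb E_\theta I$ and sum over the arms. ∎

We now bound $\Gamma$ by splitting the periods into three groups.

1. Periods with $\|b_t-b\|>\rho$, or with $w_a>\rho$ for some $a\notin F$, have expected number $O_{\varepsilon,\eta}(1)$. This follows from Lemma 4(c) and (7).
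2. Periods with both $\theta$ and $\tilde\theta_t$ in $\mathcal N_\eta$ are covered by (5). By Lemmas 4 and 1, they contribute at most a constant times
$$\mathbb E\big[\mathbf 1\{\theta\in\mathcal N_\eta\}\min\{\sqrt T,(\log T)/m\}\big]+\log T\lesssim\eta\log^2T+\log T.$$
3. In every other period, Lemma 5 applies almost surely.

By exchange, $\mathbb E\sum_t\tilde G_t=\Gamma$, $\mathbb E\sum_t\tilde H_t=\mathbb E\sum_tH_t$, and $\mathbb E\sum_t(x_F+\tilde x_F)\le2KN_0$. Lemmas 6 and 7 now give
$$(1-\varepsilon)\Gamma\le\big(\kappa^\star+O(\varepsilon+\eta)+o(1)\big)\log^2T.$$
Let $T\to\infty$, and then $\varepsilon,\eta\to0$. Lemmas 3 and 4(c) yield
$$\limsup_{T\to\infty}\mathrm{Regret}(\pi^{\rm PTS})/\log^2T\le\kappa^\star.$$

### C.4 Lower bound

Take any policy $\pi$, and let $\mathcal R(\theta)\triangleq\mathbb E_\theta[\Delta\cdot\mathsf N]$. All estimates below are uniform in $\pi$. Fix $\varepsilon\in(0,1/8)$ and an arm $a$.

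For almost every $z$, the LP without arm $a$ is nondegenerate. If $J$ is its optimal basis, then $\theta^\circ(z)$ is a zero of $P_{J\cup\{a\}}$. The projection of $\mathcal V$ onto the coordinates $z$ is null. So there is a compact set $\mathcal Z$ with two properties:

- it carries all but $\varepsilon$ of the integral $\psi_a$;
- $\theta^\circ$ is smooth near $\mathcal Z$ and maps it into the interior of $\Theta$, away from $\mathcal V$.

Near $\theta^\circ(z)$, all minors except $P_{J\cup\{a\}}$ are bounded away from zero, uniformly in $z\in\mathcal Z$. Constants may now depend on $\varepsilon$ and $\mathcal Z$.

**The alternative parameter.** For $z\in\mathcal Z$ and $y\in[T^{-1/2+\varepsilon},T^{-\varepsilon}]$, let $\theta$ have $r_a=r^\circ(z)-y$, so that $\Delta_a=y$. Let $\ell$ be formed from $\lambda^{-a}$. Define $\theta'$ by changing only arm $a$:
$$\theta'_{ak}=\theta_{ak}+(1+\varepsilon)y\,\frac{\ell_k\theta^\circ_{ak}(1-\theta^\circ_{ak})}{\sigma_a^2(z)},\qquad k=0,\dots,d.$$
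At $\theta'$, the reward of arm $a$ exceeds its break-even value by $\varepsilon y$. The Kullback–Leibler divergence per pull is
$$\mathrm{KL}=(1+o(1))\frac{(1+\varepsilon)^2y^2}{2\sigma_a^2(z)}.$$
Put $L=\log(Ty^2)\ge2\varepsilon\log T$ and $n=\lfloor(1-2\varepsilon)L/\mathrm{KL}\rfloor$. Note that $n=o(T)$.

**Pulling arm $a$ rarely is costly under $\theta'$.** At $\theta'$, arm $a$ is basic and $|P_{J\cup\{a\}}|\asymp y$. Hence $x_a\gtrsim1$, the basis determinant is bounded away from zero, and $\Delta_{\min}\gtrsim y$.

By Azuma's inequality, $\|U(\theta')\mathsf N/T-(1,b)\|$ is below any fixed constant except with probability exponentially small in $T$. Lemma 2(c) with $u=\mathsf N/T$ therefore gives
$$\mathcal R(\theta')\gtrsim Ty\big(\mathbb P_{\theta'}(\mathsf N_a\le n)-\exp(-\delta T)\big).\tag{10}$$

**Change of measure.** Under $\theta$, the log-likelihood ratio of arm $a$'s observations is a random walk whose steps have mean $\mathrm{KL}$ and variance $O(y^2)$. By Kolmogorov's inequality, it exceeds $(1-\varepsilon)L$ within $n$ steps with probability $O(1/L)$. Hence
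$$\mathbb P_{\theta'}(\mathsf N_a\le n)\ge\exp(-(1-\varepsilon)L)\big(\mathbb P_\theta(\mathsf N_a\le n)-o(1)\big).$$
If $\mathbb P_\theta(\mathsf N_a\le n)\ge\varepsilon$, then (10) gives $\mathcal R(\theta')\gtrsim T^{2\varepsilon^2}/y$. Otherwise $\mathbb E_\theta\mathsf N_a\ge(1-\varepsilon)n$. Since $yn\lesssim(\log T)/y$, in both cases, for large $T$,
$$y\,\mathbb E_\theta\mathsf N_a+T^{-\varepsilon^2}\mathcal R(\theta')\ge(1-\varepsilon)\,yn.\tag{11}$$

**Integration.** The coordinates $(z,y)$ have unit Jacobian. In them, $\theta\mapsto\theta'$ sends $y$ to $-\varepsilon y$ and perturbs $z$ by a map with Lipschitz constant $O(y)$. It is therefore injective and distorts volume by a bounded factor. Also $f$ is bounded below near $\theta^\circ(\mathcal Z)$. Thus
$$\iint\mathcal R(\theta')f(\theta)\,dz\,dy\lesssim\mathrm{Regret}(\pi).$$
The integral of $2\log(Ty^2)/y$ over the chosen range of $y$ is $\frac12(1-4\varepsilon)\log^2T$. Integrating (11) against $f$ gives
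$$\mathbb E[\Delta_a\mathsf N_a]+o(1)\,\mathrm{Regret}(\pi)\ge\Big(\frac{(1-\varepsilon)(1-2\varepsilon)(1-4\varepsilon)}{(1+\varepsilon)^2}\cdot\frac{\psi_a-\varepsilon}2-o(1)\Big)\log^2T.$$
Sum over the arms, use (1), and let $\varepsilon\to0$. We obtain $\liminf(W^{\rm BTS}-V^\star)/\log^2T\ge\kappa^\star$. Together with C.3, this proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Run the BTS sampling rule forever, ignoring the budget. This process does not depend on $T$. Here sums run over $t\le T$, and $\mathbb E_t$ conditions on the history before period $t$. The actual policy follows this process until it must stop.

Since $\underline b<1$, with positive probability every arm costs more than $\underline b$ in the scarcest resource. The LP then idles, so $\lambda_0=0$, although its value is positive. Hence $\mathbb P(\lambda_k>0)>0$ for some $k\ge1$. Fix such a $k$. By (1),
$$\mathrm{Regret}(\pi^{\rm BTS})\ge\mathbb E\Big[\lambda_k\Big(\sum_t(b_k-C_{tk})\Big)^+\Big].\tag{12}$$

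**The drift is negligible.** Lemmas 2(a) and 4(b), together with exchange, give $\mathbb E\sum_t(G_t+\sum_aw_a\tilde x_a)=O(\sqrt T)$. The coefficients in Lemma 2(c) are finite almost surely. Truncating them shows that
$$\mathbb E\sum_t\|x-\tilde x\|=o(T).\tag{13}$$
Split at $w_a=s/\sqrt T$ for a fixed $s$, and use (13) and Lemma 4(a):
$$\mathbb E\sum_t\sum_aw_a|x_a-\tilde x_a|\lesssim s\cdot o(\sqrt T)+\sqrt T\,\frac{\log(2+s^2)}s.$$
Since $s$ is arbitrary, the left side is $o(\sqrt T)$. Feasibility of the sampled plan and exchange give
$$b_k-\mathbb E_tC_{tk}\ge\mathbb E_t\sum_a(\tilde c_{ak}-c_{ak})\tilde x_a=\tfrac12\,\mathbb E_t\sum_a(\tilde c_{ak}-c_{ak})(\tilde x_a-x_a).$$
So the right side of (12) is at least $\mathbb E[\lambda_kZ^+]-o(\sqrt T)$, where
$$Z\triangleq\sum_{t=t_0}^T(\mathbb E_tC_{tk}-C_{tk})$$
and $t_0$ is any fixed period.

**The fluctuations are of order $\sqrt T$.** Let $\bar\lambda=\mathbb E_{t_0}\lambda_k$ and $\zeta=\sum_ac_{ak}(1-c_{ak})x_a$. The conditional variance of $C_{tk}$ is at least $\mathbb E_t\sum_ac_{ak}(1-c_{ak})\tilde x_a$. By (13) and conditional Cauchy–Schwarz,
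$$\liminf_{T\to\infty}T^{-1}\mathbb E[\bar\lambda Z^2]\ge\mathbb E[\bar\lambda\zeta]\ge\big(\mathbb E\sqrt{\lambda_k\zeta}\big)^2>0.$$
The last inequality holds because resource $k$ is fully used when $\lambda_k>0$.

We also have $\mathbb E_{t_0}Z=0$ and $\mathbb E_{t_0}Z^4\lesssim T^2$. Hölder's inequality gives $\mathbb E_{t_0}Z^+\gtrsim(\mathbb E_{t_0}Z^2)^{3/2}/T$. By Jensen's inequality, $\mathbb E[\bar\lambda Z^+]\ge\delta\sqrt T$ for large $T$, with $\delta$ independent of $t_0$.

Finally, with $\mathbb E_\infty$ conditioning on the entire history,
$$\big|\mathbb E[(\lambda_k-\bar\lambda)Z^+]\big|\le\|\mathbb E_\infty\lambda_k-\mathbb E_{t_0}\lambda_k\|_{L^2}\sqrt T.$$
By martingale convergence, this is at most $\delta\sqrt T/2$ for large $t_0$. Hence $\mathrm{Regret}(\pi^{\rm BTS})\ge(\delta/2-o(1))\sqrt T$. ∎
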